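# Maximum Flow and Minimum-Cost Flow in Sparse Random Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting values of the maximum flow and the minimum-cost flow in random layered networks of constant mean degree. The arcs have independent bounded capacities and convex Lipschitz costs. The width $w$ and the depth $L$ tend to infinity, subject only to $\log L=o(w)$. The limits come from a general theorem: on a network that converges locally to a multitype branching tree, and in which conservation may be violated at a bounded price, the optimum is the least value of an explicit functional over the solutions of a distributional fixed-point equation. For regular layered networks with positive bounded capacities and strictly convex Lipschitz costs, we justify the cavity calculation of the cost–volume curve proposed by Aldous. For vertex-disjoint paths in the binomial model, the limit is a one-dimensional shortest-path problem. The same formula gives the asymptotic length of the longest cycle in the random digraph $D(n,d/n)$ for every $d>1$.

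## 1. Introduction

Karp, Motwani and Nisan [KMN] solve flow problems on dense random networks in four stages. They replace the random data by their means, solve the deterministic problem, imitate its solution in the random network, and repair the small error that remains. They close by asking about sparse networks, layered networks of large diameter, other capacity distributions, and minimum-cost flow.

Two things go wrong in that setting. When degrees are bounded, the means no longer predict the optimum: a layered network of mean out-degree $d\le1$ with unit capacities carries $dw$ units after averaging, but only $o(w)$ in fact. Moreover, errors accumulate with depth. An imitation that leaks a small fraction of its flow in each layer delivers almost nothing.

We deal with both difficulties. The deterministic problem becomes an equation for the *distribution* of the response of a branch of the network to a price. Any solution of this equation can be imitated by local averaging. A fine-tuning theorem then removes the leaks, at a loss that does not grow with the depth.

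The problems and results are described in the rest of this section, and §2 proves the fine-tuning theorem. In §3 we prove the general limit theorem, and in §4 we apply it to layered networks. Disjoint paths and long cycles are treated in §5, and §6 lists open questions.

### 1.1. Problem definitions

Each arc $e$ has a capacity $K_e\in[0,1]$ and a convex Lipschitz cost $\varphi_e:[0,K_e]\to\mathbb R$ with $\varphi_e(0)=0$. A *pseudoflow* is a vector $f$ with $0\le f_e\le K_e$. Its outflow minus its inflow at $v$ is $\operatorname{div}_v f$.

*Layered problems.* There are vertex layers $V_0,\dots,V_L$ of size $w$, and arc layer $i$ runs from $V_{i-1}$ to $V_i$. A *flow* is a pseudoflow conserved at all inner vertices, that is, outside $V_0\cup V_L$. Inner vertices have a common capacity $\kappa\in\{1,\infty\}$. If $\kappa=1$, we split each of them into an entry and an exit, joined by an auxiliary arc of capacity one and cost zero.

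The *volume* of a pseudoflow in an arc layer is its sum over that layer. Its *imbalance* in an inner vertex layer is the sum of $|\operatorname{div}_v f|$ there. Let $F$ be the maximum value of a flow. Let $C(\nu)$ be the minimum cost of a flow of value $\nu w$, divided by $wL$.

*Elastic problem.* In an arbitrary digraph, fix a compact interval $I$ of prices and give each vertex a convex function $g_v$ on $I$. Put

$$\mathrm{OPT}=\max_f\Big[-\sum_e\varphi_e(f_e)-\sum_v\max_{p\in I}\big(p\operatorname{div}_v f-g_v(p)\big)\Big].$$

For example, $I=[-M,M]$ and $g_v(p)=a_vp$ give minimum-cost flow with supplies $a_v$ and penalty $M|\operatorname{div}_v f-a_v|$. By the minimax theorem,

$$\mathrm{OPT}=\min_{p\in I^V}\Big[\sum_v g_v(p_v)+\sum_{e=(u,v)}\psi_e(p_v-p_u)\Big],\qquad \psi_e(t)=\max_{0\le f\le K_e}\big(tf-\varphi_e(f)\big). \tag{1}$$

We call the bracket the *energy* of $p$. Each $\psi_e$ is convex, nonnegative and 1-Lipschitz.

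*Probabilistic formulation.* The arc layers are independent and follow one of two models.

- In the *binomial model*, each possible arc is present independently with probability $d/w$, for a constant $d>0$.
- In the *regular model*, $d\ge2$ is an integer, and $d$ out-slots per vertex are paired uniformly at random with $d$ in-slots per vertex of the next layer.

The pairs $(K_e,\varphi_e)$ are i.i.d. with a fixed law, and the costs are 1-Lipschitz. The network is called *deep* if $w,L\to\infty$ and $\log L=o(w)$. Limits of random quantities are in probability.

### 1.2. Previous work and main results

The algorithmic side of the questions in [KMN] has largely been overtaken by worst-case results. With polynomially bounded integer data, minimum-cost flow takes almost-linear time [CK+], and near-linear time by a recent preprint [Wi]. These algorithms do not say what the optimum of a random network is.

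For matchings, that question has a long history, from Karp and Sipser [KS] and Aldous [Al1] to the formulas for branching-tree limits in [BLS, ELMP]. The result closest to our general theorem is due to Leconte, Lelarge and Massoulié [LLM]. They express the largest allocation in a sparse bipartite graph with integer capacities as an infimum over fixed points. Csóka [Cs] showed that, for bounded degrees and capacities, maximum flow is approximable locally to within $\varepsilon$ times the number of vertices. In a deep network this error exceeds the whole flow.

Aldous [Al2] derived the cost–volume curve of the regular layered model by the cavity method, and stated that the argument is not rigorous. We know of no earlier proof.

Our results are as follows.

1. The elastic problem on tree-like networks has an exact variational formula (Theorem 3.1). It allows real capacities and convex costs, and needs no assumption excluding ties.
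2. In a deep network, $F/w$ converges to a constant $\rho$ given by a scalar recursion (Theorem 4.1). For $\nu<\rho$, the cost $C(\nu)$ converges to a Legendre transform of the general formula (Theorem 4.2).
3. In the regular model with $\kappa=\infty$, positive capacities and strictly convex costs, every nondegenerate solution of Aldous's equation gives the correct cost. Such a solution exists unless a constant flow is optimal (Theorem 4.3). Unbounded and nonconvex costs, which [Al2] also considers, are not covered.
4. For vertex-disjoint paths in the binomial model, $\rho=\rho(d)$ is explicit, and $\rho(1+\varepsilon)=2\varepsilon^2+O(\varepsilon^3)$ (Theorem 5.1).
5. For every $d>1$, the longest cycle of $D(n,d/n)$ has length $(\rho(d)+o(1))n$ (Theorem 5.2). Krivelevich, Lubetzky and Sudakov [KLS] found the asymptotics as $d\to\infty$, and Anastos and Frieze [AF] obtained the limit for sufficiently large $d$.

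Several ideas have antecedents. Anantharam and Salez [AS] regularize a convex problem to force locality, as we do in Lemma 3.3. The upper bound in Theorem 3.1 is a zero-temperature relative of Ruozzi's inequality [Ru]. Lemma 5.1 uses the adaptive interpolation method of Barbier and Macris [BM].

## 2. Preliminaries

### 2.1. Windows

A *window* consists of a bounded number of consecutive arc layers, regarded as a layered network of its own. We use two standard facts.

*Concentration.* Suppose a function of a window changes by $O(1)$ when one arc is added or deleted. By the bounded-difference inequalities [Mc], it deviates from its mean by more than $\eta w$ with probability $e^{-\Omega(w)}$. In a deep network, such an estimate therefore holds in all windows at once.

*Trimming.* A pseudoflow on a window with total imbalance $D$ becomes a flow after paths of total value at most $D$ are deleted. To see this, decompose it into paths and discard those with an end at an inner vertex.

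### 2.2. A fine-tuning theorem

**Theorem 2.1 (Fine-Tuning Theorem).** *For every $\eta>0$ there is $\varepsilon>0$ such that a deep network has the following property with probability $1-o(1)$. If a pseudoflow $f$ has volume $\nu w$ in every arc layer and imbalance at most $\varepsilon w$ in every inner layer, then some flow $f'$ has value between $(\nu-\eta)w$ and $\nu w$ and satisfies $\sum_e|f_e-f'_e|\le\eta wL$. Auxiliary arcs are omitted from this sum.*

**Proof.** It suffices to prove the statement with $O(\eta)$ in place of $\eta$. We may assume that each arc layer has at most $2dw$ arcs, so $\nu\le 2d$.

Call an arc *live* if its capacity is positive, and let $q=\operatorname{Prob}[K>0]$. The live arcs leaving a fixed set of $sw$ vertices of a layer reach $(H(s)+o(1))w$ vertices on average. Here

$$H(s)=1-e^{-dqs}\quad\text{or}\quad H(s)=1-(1-qs)^d,$$

according to the model. Let $\theta$ be the largest fixed point of $H$. Then $H(s)>s$ on $(0,\theta)$, and the iterates of $H$ starting from 1 decrease to $\theta$.

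We choose constants $\beta,r,k,\delta,\delta'$, in this order, so that the following hold everywhere with probability $1-o(1)$.

(a) Any $\beta w$ vertices of a layer meet at most $\eta w$ arcs.

(b) In each layer, at most $(\theta+\beta)w$ vertices are ends of live paths through $r$ arc layers.

(c) Take a window of $k$ arc layers, a subset $A$ of its first layer, and a set $Z$ of at most $\delta w$ of its vertices. In some layer of the window, the number of vertices reachable from $A$ by live paths avoiding $Z$ is at most $\beta w$ or at least $(\theta-\beta)w$.

(d) In such a window, every set of live arcs of total capacity at most $\delta'w$ has at most $\delta w$ members.

Properties (a) and (d) follow from Chernoff bounds, and (b) follows from concentration applied layer by layer.

For (c) we may suppose $\theta>2\beta$. Choose $\gamma>0$ with $H(s)\ge s+3\gamma$ on $[\beta,\theta-\beta]$. Fix $A$ and $Z$, with $\delta\le\gamma$, and expose the layers in order. While the reachable fraction is in that interval, it grows by at least $\gamma$ in the next step, except with conditional probability $e^{-cw}$. Here $c>0$ does not depend on $k$. To remain in the interval for $k$ steps requires at least $\lfloor k\gamma/2\rfloor$ exceptions, which has probability at most

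$$2^k\exp(-c\lfloor k\gamma/2\rfloor w).$$

Take $k$ large enough that this is at most $8^{-w}$. Then take $\delta$ small enough that there are at most $2^w$ choices of $Z$. A union bound over $A$, $Z$ and the window proves (c).

Now fix an integer $Q>\max(k/\eta,\,k+r)$. Call the last $k$ of each successive group of $Q$ arc layers a *block*. Arcs in blocks and auxiliary arcs keep their capacities. Every other arc has its capacity lowered to $f_e$. We claim that every cut of this modified network has capacity at least $(\nu-4\eta)w$.

Consider a cut of capacity less than $\nu w$. Let $S_i\subseteq V_i$ be the vertices reachable from $V_0$ by uncut arcs of positive modified capacity. A split vertex counts as reached when its exit is reached. Call layer $i$

- *empty* if $|S_i|\le\beta w$;
- *full* if $i=0$, or if $i\ge r$ and $|S_i|\ge(\theta-\beta)w$.

Suppose the cut has capacity at most $\delta'w$ in a block. Apply (c), taking for $A$ the reached vertices of its first layer, and for $Z$ the unreached vertices that are heads of live cut arcs in the block. By (d), $|Z|\le\delta w$. The reachable sets in (c) are exactly the $S_i$, so the block contains an empty or a full layer.

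Layer $L$ is empty. Let $j$ be the first empty layer, and let $i$ be the last full layer before it. At most $2d/\delta'$ blocks lie strictly between them. Hence $j-i\le D$ for a constant $D$ independent of $\varepsilon$.

Set $\varepsilon=\eta/(D+r)$. Trimming $f$ leaves paths of total value at least $(\nu-\eta)w$ that run from layer $\max(i-r,0)$ through layer $j$. If $i>0$, both $S_i$ and the vertices where these paths meet $V_i$ lie in the set counted in (b). So at most $2\beta w$ of those vertices lie outside $S_i$. Also $|S_j|\le\beta w$. By (a), paths of total value at least $(\nu-4\eta)w$ pass from $S_i$ to $V_j\setminus S_j$. They all cross the cut and respect the modified capacities, which proves the claim.

Let $f'$ be a flow of value $(\nu-4\eta)^+w$ in the modified network. Outside the blocks $f'\le f$, so each layer there contributes at most $4\eta w$ to $\sum|f_e-f'_e|$. The blocks contain at most $\eta L$ layers, each contributing at most $4dw$. ∎

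**Corollary 2.2.** *For every $\eta>0$ and every sufficiently large fixed $\ell$, a deep network has the following property with probability $1-o(1)$. If each window of $\ell$ layers has a flow of value $\nu w$ and cost at most $c\ell w$, then the network has a flow of value between $(\nu-\eta)w$ and $\nu w$ and cost at most $(c+2\eta)wL$.*

**Proof.** Cut the network at the layers congruent to $a$ modulo $\ell$, and put the given flows on the pieces. On the two end pieces, use restrictions of the flows of the first and last windows. Average over the $\ell$ values of $a$. The result has volume $\nu w$, imbalance at most $2\nu w/\ell$ in each layer, and cost at most $cwL+O(\ell w)$. Apply Theorem 2.1. ∎

## 3. The elastic problem on tree-like networks

Vertices and arcs now have types, drawn from finite sets. A *star* records the type of a vertex and its numbers of entering and leaving arcs of each type. Fix a law on stars whose degree has finite second moment. Assume that, for each arc type $\tau$, the mean numbers of entering and leaving arcs have a common value $d_\tau>0$.

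This law defines a branching tree $\mathbb T$. The star of the root has the given law. The star at the far end of an arc has that law biased by its number of arcs of the matching type and direction. We consider random networks $G_n$, with $n\to\infty$ vertices, satisfying the following conditions.

(a) For every $r$, the empirical distribution of the typed balls of radius $r$ converges to that of $\mathbb T$. The expected mean square degree is bounded.

(b) Given the typed graph, the data $(K_e,\varphi_e)$ and $g_v$ are independent, with laws depending only on type. The functions $\varphi_e$ and $g_v$ are uniformly bounded and uniformly Lipschitz.

We put the same kind of data on $\mathbb T$.

A *message* is a convex function on $I$, normalized to vanish at a fixed point of $I$. For an arc $e$, define

$$(T_em)(p)=\min_{q\in I}\big[m(q)+\psi_e(\pm(p-q))\big],$$

with the plus sign if $m$ comes from the tail of $e$ and the minus sign if it comes from the head. The *cavity equation* for the message that $v$ sends into $e$ is

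$$m_{v,e}=g_v+\sum_{e'\ni v,\ e'\ne e}T_{e'}m_{u',e'}+\text{constant}, \tag{2}$$

where $u'$ is the other end of $e'$. A *solution* $\pi$ assigns a law of messages to each end of each arc type, in such a way that (2), with independent inputs and the biased star at $v$, reproduces these laws.

For a vertex $v$ and an arc $e=(u,v)$, put

$$\Phi_v=g_v+\sum_{e'\ni v}T_{e'}m_{u',e'},\qquad \Phi_e(q,p)=m_{u,e}(q)+\psi_e(p-q)+m_{v,e}(p).$$

Let $\mathbb E_\tau$ refer to two independent branches joined by an arc of type $\tau$. With independent incoming messages, define the *Bethe functional*

$$B(\pi)=\mathbb E\min\Phi_{\rm root}-\sum_\tau d_\tau\,\mathbb E_\tau\min\Phi_e .$$

**Theorem 3.1 (Cavity Theorem).** *Under conditions (a) and (b), the cavity equation has a solution, and*

$$\frac{\mathrm{OPT}(G_n)}{n}\longrightarrow\min_\pi B(\pi).$$

*The minimum is over all solutions and is attained.*

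### 3.1. Proof of the Cavity Theorem

A solution places messages on all of $\mathbb T$. Those directed toward the root exist by Kolmogorov's extension theorem, and (2) determines the others. By the definition of the bias, every integrable function $h$ of an arc and one of its ends satisfies

$$\mathbb E\sum_{e\ni\mathrm{root}}h(e,\mathrm{root})=\sum_\tau d_\tau\,\mathbb E_\tau\big[h(e,\mathrm{tail})+h(e,\mathrm{head})\big]. \tag{3}$$

The Lipschitz constant of $m_{v,e}$ is $O(\deg v)$, so messages are integrable. For prices on the tree, write

$$\mathcal E(p)=\mathbb E\,g_{\rm root}(p_{\rm root})+\sum_\tau d_\tau\,\mathbb E_\tau\,\psi_e(p_v-p_u).$$

**Lemma 3.1.** *Let $p_v$ be the largest minimizer of $\Phi_v$. Then $(p_u,p_v)$ minimizes $\Phi_e$ for every arc $e=(u,v)$. Each $p_v$ minimizes the energy terms containing it when its neighbors' prices are held fixed. Moreover, $\mathcal E(p)=B(\pi)$.*

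**Proof.** Since $\psi_e$ is convex, $\Phi_e$ is submodular. Its minimizers are therefore closed under coordinatewise maximum, and there is a largest one. By (2), minimizing $\Phi_e$ over one coordinate gives $\Phi_u$ or $\Phi_v$, up to a constant. So the largest minimizer is $(p_u,p_v)$.

It follows that $p_u$ attains the minimum defining $(T_em_{u,e})(p_v)$, and likewise with the ends exchanged. Hence $p_v$ and its neighbors' prices jointly minimize

$$g_v(p_v)+\sum_{e\ni v}\big[\psi_e(\pm(p_v-p_u))+m_{u,e}(p_u)\big],$$

and the minimum is $\min\Phi_v$. This gives the second assertion.

Now take expectations and apply (3). In $B(\pi)$ the messages cancel, while each $\psi_e$ is added twice and subtracted once. ∎

These prices may depend on randomness in the messages that is not present in the network. Convexity lets us average that randomness away.

**Lemma 3.2.** *Put messages on $\mathbb T$ according to a solution, possibly one for a different price interval. Let $p_v\in I$ be a fixed measurable function of $\Phi_v$, and let $\bar p_v$ be its conditional expectation given the tree and its data. Then $\mathcal E(\bar p)\le\mathcal E(p)$, and $\mathrm{OPT}(G_n)/n\le\mathcal E(\bar p)+o(1)$.*

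**Proof.** Let $p_v^r$ be the conditional expectation of $p_v$ given the ball of radius $r\ge1$ around $v$, with its data. This is the same function of the ball under $\mathbb E$ and under $\mathbb E_\tau$, because the bias depends only on the star at $v$.

By martingale convergence, $p_u^r$ and $p_v^r$ tend to conditional expectations with respect to the same σ-field, that of the whole tree. Jensen's inequality gives

$$\lim_r\mathcal E(p^r)=\mathcal E(\bar p)\le\mathcal E(p).$$

Apply the rule $p^r$ in $G_n$, with an arbitrary price wherever the ball is not a ball of $\mathbb T$. By (a) and (b), the energy divided by $n$ tends to $\mathcal E(p^r)$. Now use (1). ∎

For the reverse bound, let $\psi_e^\varepsilon(t)$ be the average of $\psi_e$ over $[t-\varepsilon,t+\varepsilon]$. The *smoothed problem* has arc terms

$$\psi_e^\varepsilon(p_v-p_u)+\tfrac{\varepsilon}{2}(p_u^2+p_v^2).$$

The definitions above and Lemma 3.1 carry over to it unchanged.

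**Lemma 3.3.** *The smoothed cavity equation has a solution $\pi^\varepsilon$. Its prices are functions of the tree and its data, and $\mathrm{OPT}^\varepsilon(G_n)/n\to B^\varepsilon(\pi^\varepsilon)$.*

**Proof.** Consider the message laws whose Lipschitz constant is stochastically dominated by a fixed large multiple of the biased degree. They form a compact convex set, which (2) maps continuously into itself. The Schauder–Tychonoff theorem gives a solution.

Suppose two price vectors are each optimal at a nonisolated vertex $v$, given the neighboring prices. Let $\Delta$ be their difference. The derivative of $\psi_e^\varepsilon$ is nondecreasing and $(1/\varepsilon)$-Lipschitz. Subtracting the two optimality conditions therefore gives

$$\Delta_v\sum_{e\ni v}\big[c_e(\Delta_v-\Delta_u)+\varepsilon\Delta_v\big]\le0,\qquad 0\le c_e\le1/\varepsilon .$$

Hence

$$|\Delta_v|\le(1+\varepsilon^2)^{-1}\max_{u\sim v}|\Delta_u|.$$

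So if a price vector is optimal at each vertex separately, its value at $v$ is determined by the ball of radius $r$, to within $|I|(1+\varepsilon^2)^{-r}$. This applies to the optimum on $G_n$ and, by Lemma 3.1, to the prices on $\mathbb T$. Isolated vertices contribute $\min g_v$ in both cases. Conditions (a) and (b) now show that the energies per vertex agree in the limit. ∎

**Proof of Theorem 3.1.** By Lemmas 3.1 and 3.2, $\mathrm{OPT}/n\le B(\pi)+o(1)$ for every solution $\pi$.

As $\varepsilon\to0$, the laws $\pi^\varepsilon$ remain in one compact set. A subsequential limit $\pi$ solves (2), and $B^\varepsilon(\pi^\varepsilon)\to B(\pi)$ by uniform integrability. Smoothing changes each arc term by $O(\varepsilon)$. Lemma 3.3 thus gives $\mathrm{OPT}/n\to B(\pi)$ for this solution. ∎

## 4. Flows in layered networks

### 4.1. The maximum flow

Write $[z]_0^K=\min(K,z^+)$. In this subsection, $\Sigma$ denotes a sum of $N$ independent copies of a variable and $\Sigma'$ a sum of $N'$ copies. In the binomial model, $N$ and $N'$ are Poisson with mean $d$. In the regular model, $N=d$ and $N'=d-1$. Different sums are independent of each other and of $K$.

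For $\ell\ge2$, consider the equations in distribution

$$\begin{aligned}
X_1&=K,& X_i&=\big[\min(\kappa,\Sigma X_{i-1})-\Sigma'Y_i\big]_0^K &&(1<i\le\ell),\\
Y_\ell&=K,& Y_i&=\big[\min(\kappa,\Sigma Y_{i+1})-\Sigma'X_i\big]_0^K &&(1\le i<\ell).
\end{aligned} \tag{4}$$

One may think of $X_i$ as the amount offered to an arc by its tail, and of $Y_i$ as the amount requested by its head. Let $\rho_\ell$ be the minimum, over all solutions, of

$$\sum_{i=1}^{\ell-1}\mathbb E\min(\kappa,\Sigma X_i,\Sigma Y_{i+1})-d\sum_{i=2}^{\ell-1}\mathbb E\min(X_i,Y_i). \tag{5}$$

In the last term, $X_i$ and $Y_i$ are generated by (4) with the same $K$ and otherwise independently.

**Theorem 4.1 (Layered Max-Flow Theorem).** *In either model, $F/w\to\rho_\ell$ when the depth $L=\ell$ is fixed. In a deep network,*

$$F/w\to\rho:=\inf_\ell\rho_\ell .$$

**Proof.** Fix $\ell$ and use the layers as types. Take $I=[0,1]$ and zero costs, so that $\psi_e(t)=K_et^+$. Give each arc of the first layer its own source, with $g(p)=2p$. Give each arc of the last layer its own sink, with $g(p)=2(1-p)$. Put $g=0$ elsewhere. Rounding the prices at a uniform threshold shows that (1) is the minimum cut, so Theorem 3.1 applies to $F$.

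We first reduce to linear messages. On $(0,1)$, the right derivative of $T_em$ is $[m']_0^K$ for a message from the tail, and $-[-m']_0^K$ for one from the head. So the slopes of a solution $\pi$ at any fixed $t$ define a solution $\pi_t$ with linear messages.

Normalize by $m(0)=0$. Every Lipschitz convex function $h$ on $[0,1]$ satisfies

$$\min h=h(0)+\int_0^1\min(h',0).$$

Also $(T_em)(0)$ equals $\int\min(m',0)$ or $\int\min(m'+K,0)$ in the two directions. It follows that $B(\pi)=\int_0^1B(\pi_t)\,dt$. The minimum of $B$ is therefore attained on linear messages.

On a given arc, let the message from the tail have slope $a$ and the message from the head have slope $-b$. Put $X=[a]_0^K$ and $Y=[b]_0^K$. At an inner vertex,

$$\min\Phi_v=\min\Big(\sum_{\rm in}X,\sum_{\rm out}Y\Big)+\sum_{\rm in}\min(a,0)+\sum_{\rm out}\big(\min(K-b,0)-Y\big).$$

On an arc, $\min\Phi_e=\min(a,0)+\min(X-b,0)$. Checking the cases $b\le0$, $0\le b\le K$ and $b\ge K$ gives

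$$\min(K-b,0)-Y-\min(X-b,0)=-\min(X,Y).$$

Thus each inner vertex contributes $\min(\sum_{\rm in}X,\sum_{\rm out}Y)$ to $B$, and each arc contributes $-\min(X,Y)$.

A source contributes $Y$ and a sink contributes $X$. These cancel the terms of their own arcs, on which $X=K$ or $Y=K$. The two halves of a split vertex and its auxiliary arc together contribute $\min(1,\sum_{\rm in}X,\sum_{\rm out}Y)$. So (2) becomes (4), and $B$, normalized by $w$, becomes (5).

In a deep network, $F$ is at most the maximum flow of any window, so $F/w\le\rho+o(1)$. By concentration, for each fixed $\ell$ all windows of $\ell$ layers carry at least $(\rho-\eta)w$ units. Corollary 2.2 gives $F/w\ge\rho-2\eta$. ∎

### 4.2. The cost–volume curve

Disregard the layer numbers. A deep network then converges locally to a tree with Poisson or constant degrees, with vertices split if $\kappa=1$. Give each nonauxiliary arc a subsidy $\lambda$ per unit of flow, so that

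$$\psi_e(t)=\max_f\big((t+\lambda)f-\varphi_e(f)\big).$$

Take $g=0$ and $I=[-M,M]$. Let $\Lambda_M(\lambda)$ be the minimum of the Bethe functional, normalized per unsplit vertex. By Theorem 3.1, it is the limit of

$$\frac1{wL}\max_f\Big[\sum_e\big(\lambda f_e-\varphi_e(f_e)\big)-M\sum_v|\operatorname{div}_vf|\Big]. \tag{6}$$

It is therefore nonnegative, nonincreasing in $M$, and convex and Lipschitz in $\lambda$. Put

$$\Lambda(\lambda)=\lim_{M\to\infty}\Lambda_M(\lambda),\qquad\Psi(\nu)=\sup_\lambda\big(\lambda\nu-\Lambda(\lambda)\big).$$

**Theorem 4.2 (Cost–Volume Theorem).** *In a deep network of either model, $C(\nu)\to\Psi(\nu)$ for every $0\le\nu<\rho$.*

**Proof.** A flow is penalized in (6) only in the first and last layers. Hence

$$\lambda\nu-C(\nu)\le\Lambda_M(\lambda)+o(1) \tag{7}$$

for all $\lambda$ and $M$. This proves the lower bound on $C(\nu)$.

For a window of $\ell$ layers, let $W(\lambda)$ be the maximum of $\sum_e(\lambda f_e-\varphi_e(f_e))/(\ell w)$ over its flows. Since (6) is nonnegative, its optimizer has total imbalance $O(wL/M)$. Divide the network into windows and trim this optimizer in each of them. The total loss is $O(\ell wL/M)+O(\ell w)$. Taking expectations and then letting $M\to\infty$, we obtain

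$$\mathbb E\,W(\lambda)\ge\Lambda(\lambda)-o(1). \tag{8}$$

By concentration and a finite grid of values of $\lambda$, the bound $W(\lambda)\ge\Lambda(\lambda)-o(1)$ holds in all windows, uniformly for bounded $\lambda$.

Fix $\nu<\nu_1<\rho$. In each window, and in the whole network, the normalized minimum cost of volume $s$ is convex on $[0,\nu_1]$ and at most $s$ in absolute value. Its slopes on $[0,\nu]$ are therefore bounded by a constant $\lambda_0$ independent of $\ell$. The normalized cost of volume $\nu$ in a window is then

$$\max_{|\lambda|\le\lambda_0}\big(\lambda\nu-W(\lambda)\big)\le\Psi(\nu)+o(1).$$

Corollary 2.2 and the slope bound give $C(\nu)\le\Psi(\nu)+(2+\lambda_0)\eta+o(1)$ for every $\eta>0$. ∎

### 4.3. Removing the bound on prices

The recursion of [Al2] is written in terms of volumes and has no parameter $M$. In terms of prices it is (2), with $I=\mathbb R$ and $g=0$. We study it under the following conditions.

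(a) The model is regular, and $\kappa=\infty$.

(b) Almost surely, $K>0$ and $\varphi$ is strictly convex.

Each $\psi_e$ is then continuously differentiable. Call a solution on $\mathbb R$ *proper* if the minima defining $T_e$ are attained and the set of minimizers of $\Phi_v$ is almost surely nonempty and bounded. Some such condition is needed, since constant messages solve the equation for every $\lambda$.

For a proper solution, define prices as in Lemma 3.1 and put

$$f_e=\psi_e'(p_v-p_u),\qquad\nu(\lambda)=d\,\mathbb Ef_e,\qquad c(\lambda)=d\,\mathbb E\varphi_e(f_e). \tag{9}$$

Call $\lambda$ *trivial* if $\Lambda(\lambda)=d\,\mathbb E(\lambda f_0-\varphi(f_0))$ for a constant $f_0$ with $0\le f_0\le K$ almost surely. In that case we may use $f_e=f_0$ in (9).

**Theorem 4.3 (Unbounded-Price Theorem).** *Assume (a) and (b). A proper solution exists for every nontrivial $\lambda$. Every proper solution, and the constant flow at a trivial $\lambda$, satisfies*

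$$\nu(\lambda)=\Lambda'(\lambda),\qquad c(\lambda)=\Psi(\nu(\lambda)).$$

*Every volume in $(0,\rho)$ equals $\nu(\lambda)$ for some $\lambda$.*

**Proof.** *Correctness.* The first two assertions of Lemma 3.1 hold for proper solutions, with the same proof. Optimality of $p_v$ given its neighbors says that $f$ is conserved at $v$.

By (3), $\mathbb E[f_e(z_v-z_u)]=0$ for all bounded prices $z$ given by a rule on the tree. Take for $z$ the averaged prices $\bar p$ of an optimal solution on $[-M,M]$ with subsidy $\lambda'$. Their energy is at most $\Lambda_M(\lambda')$. The definition of $\psi_e$ then gives

$$\Lambda(\lambda')\ge d\,\mathbb E\big(\lambda'f_e-\varphi_e(f_e)\big)\quad\text{for every }\lambda'. \tag{10}$$

This argument applies to any conserved flow given by a rule on the tree.

Next let $z$ be $p$ truncated to $[-M,M]$. The function

$$t\mapsto\psi_e(t)-(t+\lambda)f_e+\varphi_e(f_e)$$

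is convex and nonnegative. It vanishes at $p_v-p_u$ and is uniformly bounded at $0$. Since $z_v-z_u$ lies between these two points, the expected value there tends to zero as $M\to\infty$, by dominated convergence. Lemma 3.2 gives $\Lambda_M(\lambda)\le\mathcal E(z)$, so (10) is an equality at $\lambda'=\lambda$. Hence $\nu(\lambda)$ is a subgradient of $\Lambda$ at $\lambda$, and $c(\lambda)=\Psi(\nu(\lambda))$. The same conclusions follow from (10) when $\lambda$ is trivial.

*Existence.* Take the smoothed solution of Lemma 3.3 on $I=[-1/\varepsilon,1/\varepsilon]$. Its energy is at most that of the zero prices. Since $\psi^\varepsilon_e(t)\ge K_e(t-|\lambda|-1)^+$, we have

$$\varepsilon\,\mathbb Ep_v^2=O(1),\qquad\mathbb E\big[K_e(p_v-p_u)^+\big]=O(1).$$

As $K>0$, the variables $(p_v-p_u)^+$ are tight as $\varepsilon\to0$.

The tree is the Cayley graph of the free group on $d$ generators, and the prices are an equivariant function of its i.i.d. data. For such functions the averaging operator has a spectral gap [Ke, LN]. Precisely, if $A$ is an equivariantly defined vertex set of density $s$, then

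$$\operatorname{Prob}[u\notin A,\ v\in A]\ge\gamma s(1-s),\qquad\gamma=1-\sqrt{2d-1}/d>0 .$$

Fix $\eta<1/2$ and choose $D$, independent of $\varepsilon$, with $\operatorname{Prob}[p_v-p_u>D]\le\gamma\eta/4$. For every $t$ strictly between the $\eta$- and $(1-\eta)$-quantiles of $p_v$, the set $A=\{p>t\}$ gives

$$\operatorname{Prob}[p_u\le t<p_v\le p_u+D]\ge\gamma\eta/4 .$$

Integrating over $t$ shows that these quantiles differ by at most $4D/(\gamma\eta)$. Thus the prices are tight about their median, which is $O(\varepsilon^{-1/2})$.

Shift the median to zero. The shifted intervals exhaust $\mathbb R$, and the slopes of the quadratic terms tend to zero on compact sets. The messages are uniformly Lipschitz, so data, messages and prices have a joint subsequential limit in distribution.

By convexity, if $p_u$ attains $(T_em)(p_v)$, then $(T_em)(p)$ is attained within distance $|p-p_v|$ of $p_u$. All minima may therefore be taken over compact sets, and (2) passes to the limit. We obtain a solution on $\mathbb R$ and finite prices that minimize every $\Phi_v$ and $\Phi_e$. The correctness argument applies to these prices, so their flow $f$ is conserved and attains $\Lambda(\lambda)$.

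It remains to check properness. Let $U$ be the set of vertices $v$ for which the minimizers of $\Phi_v$ are unbounded above. The value of $\psi_e'$ is the same at all minimizers of $\Phi_e$. Hence $f_e=K_e>0$ on arcs entering $U$, and $f_e=0$ on arcs leaving it. Conservation and (3) show that no arc enters $U$. The tail and the head of an arc are equally likely to lie in $U$, so no arc leaves it either. Thus $U$ is empty or is the whole tree.

The slope of $\Phi_v$ at $+\infty$ is nonnegative, and it vanishes exactly when $v\in U$. It is the sum of the slopes of $2d$ independent functions $T_em$. It can vanish only if each summand equals its essential infimum.

Suppose $U$ is the whole tree with positive probability. The inward messages at distance $r$ from the root are independent, and their number in each direction tends to infinity with $r$. So each summand is almost surely constant, and $U$ is almost surely the whole tree. The summands then equal $\pm f_e$, so $f$ is constant and $\lambda$ is trivial. Minimizers unbounded below are handled in the same way.

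*Differentiability.* For each $\lambda$, choose one of the optimal flows just described, and let $f^\lambda$ be its conditional expectation given the data. This flow is conserved, has the same volume, and is optimal by Jensen's inequality and (10).

As $\lambda'\to\lambda$, the flow $f^{\lambda'}$ is within $O(|\lambda'-\lambda|)$ of optimal for $\lambda$. Apply (10) to the midpoint of $f^\lambda$ and $f^{\lambda'}$. Strict convexity then forces $f^{\lambda'}\to f^\lambda$ in probability. So $\nu(\lambda)$ is a continuous choice of subgradient, and $\Lambda$ is differentiable. Finally, $\Psi$ is finite on $(0,\rho)$, so every point of that interval is a subgradient of $\Lambda$. ∎

## 5. Disjoint paths

Consider the binomial model with $K=1$ and $\kappa=1$. Put $H(b)=1-e^{-db}$, with largest fixed point $\theta$, and let

$$J(b,t)=\sup_{a\ge0}\big[t(1-e^{-a})-ab\big]=\begin{cases}t-b+b\ln(b/t),&0\le b<t,\\0,&b\ge t.\end{cases}$$

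**Theorem 5.1 (Disjoint Paths Theorem).** *In this model the constant of Theorem 4.1 is*

$$\rho(d)=\inf\sum_{j=0}^{k-1}J\big(b_{j+1},H(b_j)\big), \tag{11}$$

*where the infimum is over finite sequences in $[0,1]$ with $b_0=1$ and $b_k=0$. It vanishes for $d\le1$, is positive and continuous for $d>1$, and satisfies $\rho(1+\varepsilon)=2\varepsilon^2+O(\varepsilon^3)$.*

Near $d=1$, a fraction $\theta^2\sim4\varepsilon^2$ of the vertices have long paths in both directions. A maximum flow thus uses asymptotically half of them.

### 5.1. Proof of the Disjoint Paths Theorem

We require paths to be disjoint at their ends as well. The resulting maximum for depth $\ell$ lies between the maximum flows for depths $\ell+2$ and $\ell$, so $\rho$ is unaffected.

Choose a Poisson number of uniform sinks in $V_i$, with mean $xw$. Let $R_i(x)$ be the limit of $1/w$ times the expected maximum number of disjoint paths from $V_0$ to them. We allow $x=\infty$, meaning the whole layer. Clearly $R_0(x)=1-e^{-x}$.

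**Lemma 5.1.** *These limits exist, and*

$$R_{i+1}(x)=\inf_{b\ge0}\big[R_i(db)+J(b,1-e^{-x})\big].$$

**Proof.** Assume that $R_i$ exists. In addition to the sinks in $V_i$, create a Poisson number of new sinks, with mean $tw$. Join each new sink to a Poisson number of uniform vertices of $V_i$, with mean $d$. Let $U(x,t)$ be the expected maximum number of disjoint paths, divided by $w$.

The function $U$ is smooth and 1-Lipschitz in each variable, and $U(x,0)\to R_i(x)$ locally uniformly. Choosing sinks in $V_{i+1}$ at rate $x$ agrees, up to $o(w)$ changes, with creating new sinks at rate $1-e^{-x}$. It therefore suffices to prove that

$$U(0,t)\to\inf_{z\ge0}\big[R_i(z)+J(z/d,t)\big].$$

Call a vertex of $V_i$ *open* if making it a sink would increase the number of paths, and let $a$ be the fraction of open vertices. By submodularity, $a$ cannot increase as sinks are added. By the augmenting-path criterion, a new sink is useful exactly when it has an open neighbor. Writing $\bar a=\mathbb Ea$, we get

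$$\partial_xU=\bar a,\qquad\partial_tU=\mathbb EH(a).$$

Along the segment from $(z,0)$ to $(0,t)$, the derivative of $U$ is $\mathbb E[tH(a)-za]\le J(z/d,t)$. This proves the upper bound.

For the lower bound we first show that $a$ is concentrated on average. Add the sinks in $V_i$ as a Poisson process in $x$. The normalized number of paths is within $o(1)$ of $U$, by concentration. Its increments differ from $\int a\,dx$ by a martingale of variance $O(1/w)$. Since $a$ is monotone, for fixed $0<h<x$ both $a$ and $\bar a$ lie, up to $o(1)$, between

$$\frac{U(x+h,t)-U(x,t)}h\quad\text{and}\quad\frac{U(x,t)-U(x-h,t)}h .$$

The integral over $x$ of the difference between these bounds is $O(h)$. Hence $\iint\mathbb E|a-\bar a|\,dx\,dt\to0$ on bounded rectangles.

For $x_0\in[0,\delta]$, solve

$$x'(s)=H'\big(\bar a(x(s),t-s)\big),\qquad x(0)=x_0,\qquad0\le s\le t .$$

The right side is nondecreasing in $x$, so $\partial x(s)/\partial x_0\ge1$. Averaged over $x_0$, the integral of $\mathbb E|a-\bar a|$ along the path therefore tends to zero. Choose $x_0$ for which it is $o(1)$. Then

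$$U(x_0,t)=U(x(t),0)+\int_0^t\big[H(\bar a)-\bar aH'(\bar a)\big]ds+o(1).$$

By concavity of $H$, the integrand equals $J(x'(s)/d,1)$. The function $J$ is convex and positively homogeneous, so the integral is at least $J(z/d,t)$, where $z=x(t)-x_0$. Finally, $U(x(t),0)\ge U(z,0)$ and $U(x_0,t)\le U(0,t)+\delta$. Let $w\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 5.1.** Iterate the lemma from $x=\infty$, noting that $R_0(db)=J(0,H(b))$. This gives the sums in (11), except that the first term is $J(b_1,1)$. The infimum over all lengths is the same, because $J$ is nondecreasing in $t$ and $J(1,1)=0$.

A step from $b$ to $H(b)$ is free, so one can approach $\theta$ at no cost. For $d\le1$ this gives $\rho=0$. For $d>1$ we may restrict attention to decreasing sequences, since deleting a term at least as large as its predecessor does not increase the sum.

*Positivity and continuity.* A decreasing step from $b\in[\eta,\theta-\eta]$ costs at least a positive constant, locally uniformly in $d$. So does a step that jumps over this interval, when $\eta<\theta/4$. Thus $\rho>0$, and a nearly optimal sequence has boundedly many terms in the interval.

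Since $J(b,t)\le(t-b)^+$, the parts before and after the interval can be replaced by boundedly many steps of total cost $O(\eta)$. So $\rho$ is a locally uniform limit of minima over sequences of bounded length. These minima are continuous in $d$.

*Behavior near $d=1$.* Let $d=1+\varepsilon$. Then $\theta=2\varepsilon+O(\varepsilon^2)$. On $(0,\theta]$, the decreasing function $h(b)=1-b/H(b)$ equals $\varepsilon-b/2+O(\varepsilon^2)$. Hence

$$2\int_0^\theta h=2\varepsilon^2+O(\varepsilon^3).$$

Replacing each term of a sequence by its minimum with $\theta$ does not increase the sum. A step from $b\le\theta$ to $b-\Delta$ costs at least

$$\frac{(\Delta+H(b)-b)^2}{2H(b)}\ge\max\Big(2\Delta h(b),\ \frac{\Delta^2}{2\theta}\Big).$$

A sequence of cost $O(\varepsilon^2)$ therefore has $\sum\Delta^2=O(\varepsilon^3)$. Its cost is at least $\sum2\Delta h(b)=2\varepsilon^2+O(\varepsilon^3)$.

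Conversely, begin just below $\theta$ and take steps $\Delta=H(b)-b$ until $b$ is negligible. Each costs $2\Delta h(b)(1+O(\varepsilon))$, and $\sum\Delta h(b)\le\int_0^\theta h$. ∎

### 5.2. Application to the longest cycle

Let $D(n,d/n)$ be the digraph in which each ordered pair of distinct vertices is an arc independently with probability $d/n$.

**Theorem 5.2 (Longest Cycle Theorem).** *For every fixed $d>1$, the length of the longest directed cycle of $D(n,d/n)$, divided by $n$, converges in probability to the constant $\rho(d)$ of (11).*

**Proof.** Split the vertices, and take unit capacities, zero costs and $\lambda=1$. This network has the same local limit as the deep binomial network. By Theorem 3.1, its elastic optimum is $(\Lambda_M(1)+o(1))n$. Inequality (7) gives $\Lambda(1)\ge\rho(d)$, and (8) gives $\Lambda(1)\le\rho_\ell$ for every $\ell$. Hence $\Lambda(1)=\rho(d)$.

A cycle pays no penalty in the elastic problem. This proves the upper bound.

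For the lower bound, generate the digraph as the union of $D(n,(d-\delta)/n)$ and an independent random digraph with arc probability at least $\delta/n$. The elastic problem on the first digraph is a linear minimum-cost flow problem with integer capacities, so it has an integral optimum. That optimum has imbalance $O(n/M)$. It yields vertex-disjoint cycles and $O(n/M)$ paths that together cover at least

$$\big(\rho(d-\delta)-O(1/M)-o(1)\big)n$$

vertices. Cycles shorter than $M$ cover $o(n)$ vertices. Cut everything into paths of exactly $k=\lfloor\sqrt M\rfloor$ vertices, losing a further $O(n/\sqrt M)$ vertices.

Form an auxiliary digraph on these paths. Join one path to another if the second digraph has an arc from the last $\lceil\delta k\rceil$ vertices of the former to the first $\lceil\delta k\rceil$ vertices of the latter. These events are independent, and the mean degree is $\Omega(\delta^3k)$.

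With high probability, a binomial random digraph of mean degree $D$ has a cycle through all but a fraction $O(e^{-D})$ of its vertices [KLS]. For large $M$, such a cycle in the auxiliary digraph gives a cycle of length at least $(\rho(d-\delta)-O(\delta))n$ in $D(n,d/n)$. Let $\delta\to0$ and use the continuity of $\rho$. ∎

## 6. Further work

*Exact algorithms.* We have determined optimal values and have not given a faster algorithm. It remains open whether an exact optimum in these networks can be found in linear expected time. The proof of Theorem 2.1 itself uses a maximum flow.

*Exponential depth.* Some condition on $L$ is necessary. In the binomial model, an arc layer is empty with probability $e^{-(d+o(1))w}$. The limit of $F/w$ when $(\log L)/w$ tends to a small positive constant should be governed by the lower tail of the flow in a window.

*Several commodities.* Lemma 3.1 breaks ties consistently by using the order on prices. Vector prices have no suitable order, and we do not know which solution of the cavity equation gives the optimum of a linear multicommodity problem.
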